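# Efficiency and disclosure in sparse multivariate regression with many responses under an unbalanced distributed setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed estimators are meant to match the full sample estimator while the individual records stay hidden. This paper shows that these two aims conflict when responses and covariates are numerous. We consider multivariate regression with Gaussian noise and bounded, sub-Gaussian, well-conditioned covariates. A share $\tau$ of the $n$ subjects is stored on machines whose sample sizes are of smaller order than both the number of responses $p$ and the number of covariates $q$. An intruder who knows the population and has unlimited computing power sees the messages and slightly more than $\log n$ randomly chosen covariates of a subject. Every fully efficient protocol, whatever its number of rounds and bits, lets this intruder recover the covariates on the small machines with vanishing mean squared error. For independent covariates with a common law, disclosure is unavoidable above the relative efficiency $1-\tau(1-\rho^2)$, where $\rho$ is the largest correlation between a covariate and a Gaussian variable. A one-round estimator attains this efficiency with vanishing disclosure when that law is known, the coefficient matrix is row sparse, $p\le q$, the other machines hold many more than $p$ subjects, and the intruder knows few covariates. For binary covariates, the whole trade-off curve is obtained under the same conditions.

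**Keywords:** Multivariate regression; Unbalanced distributed setting; Debiased estimation; Asymptotic efficiency; Attribute disclosure; Normal scores

## 1 Introduction

Multivariate regression relates $p$ responses to $q$ covariates. In genomic studies, the responses are expression levels and the covariates are genotypes or copy numbers. Both $p$ and $q$ can be far larger than the number of subjects at one site. Sparse estimation of the coefficient matrix and of the conditional graph of the responses is treated by Yin and Li (2013) and Chen et al. (2016), among others.

When the subjects are spread over several machines, local debiased estimators can be averaged (Lee et al., 2017; Battey et al., 2018). Nezakati and Pircalabelu (2023) developed this approach for multivariate regression with unbalanced sub-samples. Under a Gaussian design, they showed that inverse variance weighting loses no efficiency asymptotically. Privacy is one of their reasons for not pooling the data, as it is for many methods that share only summaries (Wolfson et al., 2010; Cai et al., 2022). Their guarantees, however, concern accuracy. They leave open whether the messages hide the records and, if not, whether any other messages could do so at the same accuracy.

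Summaries are known to leak to a well-informed intruder. In Homer et al. (2008) and Dwork et al. (2015), the intruder holds the record of the target and tests its membership. In Dinur and Nissim (2003) and Kasiviswanathan et al. (2013), the intruder can address individual rows or knows all other attributes, and recovers a sensitive column. Closest to our setting, the study "Genomic privacy risks in GWAS summary statistics" (eLife, reviewed preprint 108844) recovers genotypes from many regression coefficients when the individual responses are public. Cairney-Leeming et al. (2026) found a sharp reconstruction transition under differential privacy, for an intruder who knows all other records. Brown et al. (2021) and Feldman et al. (2025) showed that accurate learners must retain information about their data in certain classification problems.

In this paper, the intruder sees no responses and no other record, and knows only slightly more than $\log n$ covariates of the target. This is about what is needed to find the target in a de-identified copy of the raw data. The protocol is arbitrary, and the covariates are bounded, sub-Gaussian and well conditioned. Call a machine small if its sample size is $o(\min\{p,q\})$. We show that full efficiency discloses the covariates on the small machines, also when the covariates are dependent.

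For independent covariates with a common law, disclosure is forced above the efficiency
$$e^*=1-\tau(1-\rho^2).$$
Under the sparsity and size conditions of Section 5, this threshold is exact. It is attained by replacing the covariates with their normal scores in the debiasing step of the small machines, and then pooling with inverse variance weights. A Gaussian law would have $\rho=1$, which is why the conflict does not appear under a Gaussian design.

The proof rests on a conditional central limit theorem for the projections of an arbitrary random matrix on many nearly orthogonal directions, which may depend on that matrix. It is related to the results of Sudakov (1978) and Diaconis and Freedman (1984) on random projections. Conditioning on a weak Gaussian observation is an idea of Eldan (2020), in the form given by El Alaoui and Montanari (2022). We also use Stein's characterization of the normal law and an energy increment argument in the style of Frieze and Kannan (1999).

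Section 2 defines efficiency and disclosure. Section 3 treats a single sub-sample, and Section 4 gives the lower bounds for general protocols. The estimator that attains the threshold is constructed in Section 5. Section 6 evaluates the threshold for genotypes, and Section 7 discusses the limits of the results. The proofs are in the Appendix.

## 2 Notation and preliminaries

We observe $n$ independent copies $(\dot X_i,\dot Y_i)$ from the model
$$\dot Y=\Gamma^\top\dot X+\dot\varepsilon,\qquad \dot\varepsilon\sim\mathcal N_p(0,\Sigma),$$
where $\dot\varepsilon$ is independent of $\dot X\in\mathbb R^q$. Machine $k=1,\dots,K$ holds $n_k$ subjects, arranged as $Y_k=X_k\Gamma+\xi_k$, and $n_\dagger=\min_k n_k$. The dimensions, the parameters and the split may depend on $n$, and limits are taken as $n\to\infty$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the corresponding inner products. The unit vectors are $\mathbf e_a$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. Mutual information is $I(\cdot\,;\cdot)$, and $C$ denotes a generic constant.

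The following assumptions involve a fixed constant $\Lambda\ge1$.

**(A1)** The covariates have mean zero and variance one, and are bounded by $\Lambda$ in absolute value. For all $\nu\in\mathbb R^q$, $\mathbb E\exp(\nu^\top\dot X)\le\exp(\Lambda^2\|\nu\|^2/2)$. The eigenvalues of $Q=\operatorname{Cov}(\dot X)$ and of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

**(A2)** There is a set $\mathcal S$ of small machines with $\max_{k\in\mathcal S}n_k=o(\min\{p,q\})$ and $\sum_{k\in\mathcal S}n_k/n\to\tau$.

A *protocol* consists of finitely many steps. At each step, a sender determined by the earlier messages transmits a randomized function of its own sub-sample and of those messages. The transcript $\mathcal M$ contains all messages and all shared or server randomness. The final estimator $\tilde\Gamma$ is a function of $\mathcal M$. Messages may have any length.

**Definition 1.** Let $\sigma_{ab}^2=(Q^{-1})_{aa}\Sigma_{bb}$ and
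$$\Gamma^h=\Gamma+\frac{h}{\sqrt n\,\sigma_{ab}}\,Q^{-1}\mathbf e_a\mathbf e_b^\top\Sigma .$$
A protocol has *efficiency* $e>0$ at $(\Gamma,\Sigma)$ if, for every sequence of entries $(a,b)$ and every fixed $h\in\mathbb R$,
$$\sqrt n\,(\tilde\Gamma_{ab}-\Gamma^h_{ab})/\sigma_{ab}\xrightarrow{d}\mathcal N(0,1/e)\quad\text{under }\Gamma^h .$$

Here $\sigma_{ab}^2/n$ is the variance of the full sample debiased estimator, so confidence intervals are longer than the full sample ones by the factor $e^{-1/2}$. The perturbation by $h$ is the usual regularity requirement, which excludes superefficient estimators. By Le Cam's third lemma, $e=1$ for every estimator with the expansion
$$\tilde\Gamma_{ab}-\Gamma_{ab}=n^{-1}\textstyle\sum_k(Q^{-1}X_k^\top\xi_k)_{ab}+o_p(n^{-1/2}).$$

**Definition 2.** Let $\mathcal K$ consist of $\kappa$ indices drawn independently and uniformly from $\{1,\dots,q\}$, independently of the data and of $\mathcal M$. The *disclosure* on machine $k$ is
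$$D_k=1-\frac1{n_kq}\sum_{i\text{ on machine }k}\mathbb E\big\|\dot X_i-\mathbb E(\dot X_i\mid\mathcal M,\mathcal K,\dot X_{i,\mathcal K})\big\|^2 .$$
We put $D=\sum_k n_kD_k/n$ and $D_{\mathcal S}=\sum_{k\in\mathcal S}n_kD_k/n\le D$.

Thus $D\in[0,1]$ is the proportion of the variance of the covariates that is explained by an intruder who sees the messages and $\kappa$ key variables of the target. The conditional expectation is computed under the true model, so the intruder knows the population and the protocol.

**(A3)** The number of key variables satisfies $\kappa/\log n\to\infty$.

Some results use the following additional assumption.

**(B1)** The covariates are independent, with a common distribution function $F$ that does not depend on $n$.

Under (B1), define
$$\rho=\int_0^1F^{-1}(u)\Phi^{-1}(u)\,du,\qquad e^*=1-\tau(1-\rho^2).\tag{1}$$
The number $\rho$ is the maximum of $\mathbb E(xg)$ over all couplings of $x\sim F$ and $g\sim\mathcal N(0,1)$. Since $F$ has bounded support, $0<\rho<1$.

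For $J\ge2$, let $\eta_J>0$ be the smallest mean squared error with which a standard normal variable can be approximated by a variable taking at most $J$ values. For example, $\eta_2=1-2/\pi$ and $\eta_3\approx0.190$ (Max, 1960).

## 3 Recovering the records of the $k$-th sub-sample

An efficient protocol must approximately reveal the score $\xi_k^\top X_k$. On a small machine, the rows of $\xi_k$ are nearly orthogonal, so the score is essentially an unknown rotation of $X_k$. Removing an unknown rotation is the task of independent component analysis (Comon, 1994). Here, however, the approximation error is chosen by the protocol and may be designed to hide the rotation. The next result allows for any such error.

**Proposition 1.** *Let $X$ be an $m\times q$ matrix whose rows are i.i.d. and satisfy* (A1)*, with $q/m\to\infty$. Let $U$ and $Z$ be random matrices of dimensions $m\times p$ and $p\times q$, jointly distributed with $X$ in any way. Suppose that, for a constant $C_0$,*
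$$\|U\|\le1,\quad\|Z\|\le C_0\sqrt q,\quad\|Z\|_F\le C_0\sqrt{mq},\quad\limsup\frac{\mathbb E\|X-UZ\|_F^2}{mq}\le\epsilon .$$
*For any $C_n\to\infty$, there are lists $\mathcal L(Z)\subset\mathbb R^q$ of at most $(2m)^{C_n}$ vectors such that*
$$\Delta=\limsup\frac1{mq}\sum_{i=1}^m\mathbb E\min_{\nu\in\mathcal L(Z)}\|\dot X_i-\nu\|^2$$
*has the following properties.*

*a) If $\epsilon=0$, then $\Delta=0$.*

*b) If each covariate takes at most $J$ values, with $J$ fixed, then $\Delta\le\epsilon/\eta_J$.*

*c) Under* (B1)*, $\Delta\le\epsilon+\rho^2$.*

*d) Under* (B1)*, if $F$ is a two-point law, then $\Delta\le\epsilon/(1-\rho^2)$.*

The proof is given in Appendix A.1. It splits $U$ into a part whose rows can be listed from $Z$ and a remainder. The remainder is shown to contribute a conditionally Gaussian term to $UZ$, and such a term can explain only a limited part of a non-Gaussian covariate.

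## 4 Lower bounds across the sub-samples

The bounds for the separate machines add up, whatever the number of machines and the interaction between them.

**Theorem 1.** *Suppose that* (A1)–(A3) *hold, and consider any protocol with efficiency $e$ at $(\Gamma,\Sigma)$.*

*a) If $e=1$, then $D_{\mathcal S}\to\tau$.*

*b) If each covariate takes at most $J$ values, with $J$ fixed, and $\omega=\limsup\|Q\|^2\operatorname{tr}(Q^{-1})/q$, then*
$$\liminf D_{\mathcal S}\ge\tau-\omega(1-e)/\eta_J .$$

*c) Under* (B1)*, $\liminf D_{\mathcal S}\ge e-e^*$.*

*d) Under* (B1)*, if $F$ is a two-point law, then $\liminf D_{\mathcal S}\ge(e-e^*)/(1-\rho^2)$.*

The proof is given in Appendix A.2.

**Remark 1.** The value $\tau$ in part a) is the largest possible limit of $D_{\mathcal S}$. In terms of Definition 2, the small machines might as well have sent their covariates. Parts a) and b) do not require independent covariates.

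**Remark 2.** The case $K=1$ covers a trusted curator or a secure computation, with the published estimator as the only message. If $n=o(\min\{p,q\})$, then $\tau=1$, and the published estimator itself is subject to Theorem 1.

## 5 An aggregated estimator that attains the threshold

In this section, (B1) holds with $F$ known, and we add two assumptions.

**(B2)** We have $p\le q$ and $\min_{k\notin\mathcal S}n_k/p\to\infty$.

**(B3)** The matrix $\Gamma$ has at most $s\ge1$ non-zero rows, and its columns have norm at most $\Lambda$. Moreover, $\kappa+s\log(pq)=o(\min\{n_\dagger,p\})$.

No separate condition is placed on $K$. Fix $\alpha\in[0,1]$. Each machine carries out three steps.

*Pilot estimator.* Set aside $n_{0,k}=\lceil\{n_ks\log(pq)\}^{1/2}\rceil$ subjects and average $\dot X_i\dot Y_i^\top$ over them. Set to zero the entries of absolute value at most $t_k=C_1\{\log(pq)/n_{0,k}\}^{1/2}$, where $C_1$ is a large constant depending on $\Lambda$. Call the result $\hat\Gamma_k$. Reset it to zero if it has more than $s+1$ non-zero rows or a column of norm above $4\Lambda$.

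*Masking.* On a small machine, mask $\lfloor(1-\alpha)(n_k-n_{0,k})\rfloor$ of the remaining subjects. For a masked subject, put $\tilde X_{ia}=\rho\,g_{ia}$, where
$$g_{ia}=\Phi^{-1}\big\{(1-\upsilon_{ia})F(\dot X_{ia}-)+\upsilon_{ia}F(\dot X_{ia})\big\}$$
and the $\upsilon_{ia}$ are independent private uniform variables. These randomized normal scores are standard normal, and $\dot X_{ia}=F^{-1}(\Phi(g_{ia}))$. For all other subjects, put $\tilde X_i=\dot X_i$. Then $\mathbb E\tilde X_i\dot X_i^\top=\mathbb E\tilde X_i\tilde X_i^\top=\omega_iI_q$, where $\omega_i=\rho^2$ for masked subjects and $\omega_i=1$ otherwise.

*Debiasing.* With sums over the non-pilot subjects and $N_k=\sum_i\omega_i$, send
$$\hat\Gamma_k^d=\hat\Gamma_k+\frac1{N_k}\Big\{\sum_i\tilde X_i(\dot Y_i-\hat\Gamma_k^\top\dot X_i)^\top+\mathbb I(k\notin\mathcal S)\sqrt p\,\Xi_k\Big\},\tag{2}$$
where $\Xi_k$ is a private matrix of independent standard normal entries.

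The final estimator is
$$\tilde\Gamma=\sum_kN_k\hat\Gamma_k^d\Big/\sum_kN_k.\tag{3}$$

**Theorem 2.** *Under* (A1)*,* (A2) *and* (B1)–(B3)*, the one-round protocol* (2)–(3) *has efficiency $e=e^*+\alpha\tau(1-\rho^2)$, and $\limsup D\le\alpha\tau$. The bound on $D$ still holds if every machine also sends the sample covariance matrix of its residuals $\dot Y_i-\hat\Gamma_k^\top\dot X_i$.*

The proof is given in Appendix A.3. The protection comes from the rotation invariance of Gaussian data, which also underlies orthogonal matrix masking (Ting et al., 2008). Theorems 1 and 2 together give the main result.

**Corollary 1.** *Suppose that* (A1)–(A3) *and* (B1)–(B3) *hold.*

*a) The largest efficiency of a protocol with $D\to0$ is exactly $e^*$.*

*b) For $e\in[e^*,1]$, the infimum of $\limsup D$ over protocols with efficiency $e$ lies between $e-e^*$ and $(e-e^*)/(1-\rho^2)$. It equals the latter when $F$ is a two-point law.*

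**Remark 3.** The weights in (3) are inversely proportional to the asymptotic variances, as in Nezakati and Pircalabelu (2023). In their setting, these weights are asymptotically equivalent to the sample size weights. Here they are not. For $\alpha=0$, sample size weights give the efficiency $(1-\tau+\tau/\rho^2)^{-1}$, which is below $e^*$ when $0<\tau<1$.

**Remark 4.** The local graphical Lasso estimator of $\Sigma^{-1}$ and its debiased version are functions of the residual covariance matrix. By the last statement of Theorem 2, they can be added to the messages without changing the bound on $D$.

## 6 An example with genotypes

Let each covariate be a standardized $\mathrm{Binomial}(2,f)$ genotype. Formula (1) gives
$$\rho=\frac{\varphi(\Phi^{-1}((1-f)^2))+\varphi(\Phi^{-1}(f^2))}{\sqrt{2f(1-f)}}.$$

| Allele frequency $f$ | 0.50 | 0.20 | 0.05 | 0.01 |
|---|---|---|---|---|
| $e^*$ when $\tau=1$ | 0.81 | 0.66 | 0.34 | 0.12 |
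| $e^*$ when $\tau=1/2$ | 0.90 | 0.83 | 0.67 | 0.56 |

Protection is therefore cheap for common variants and expensive for rare ones. For balanced binary covariates and $\tau=1$, the threshold is $2/\pi$, and the least disclosure at efficiency $e\ge2/\pi$ is $(\pi e-2)/(\pi-2)$.

## 7 Discussion

With many responses, sharing only summaries does not by itself protect the subjects. Under the assumptions of Corollary 1, the cost of protection depends on the split only through the share of subjects on small machines, and on the covariates only through $\rho$. Further rounds or longer messages cannot reduce it.

The results have limits. The intruder is not computationally bounded, and we do not give a polynomial time attack. The condition $D\to0$ concerns one kind of intruder and does not imply differential privacy. The exact threshold is proved for independent covariates, and the exact curve above it for two-point laws. Machines with $n_k$ of the same order as $p$ are not covered by Corollary 1.

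## A Proofs of the main theorems

Two standard facts are used. First, if $\nu_1,\dots,\nu_m$ are independent, then $\sum_iI(\nu_i;\mathcal G)\le I(\nu_1,\dots,\nu_m;\mathcal G)$. Second, if a random vector $\nu$ satisfies the exponential moment bound in (A1), then the Donsker–Varadhan inequality applied to linear functions gives
$$\mathbb E\|\mathbb E(\nu\mid\mathcal G)\|^2\le2\Lambda^2I(\nu;\mathcal G).\tag{4}$$

### A.1 Proof of Proposition 1

*Step 1: the list.* Apply Lemma 1 of Appendix B with $\delta=\delta_n\to0$, and obtain $A$ and $V=U-A$. Put
$$L=1+C(\delta),\qquad r=\lceil L^2/\delta\rceil,\qquad N=rm,\qquad L'=\sqrt{2r}\,L .$$
Since $q/m\to\infty$, we can let $\delta_n$ decrease so slowly that, eventually, $C(\delta_n)\le C_n$ and
$$4N^2\log(1+2L'^2/\delta)=o(mq).\tag{5}$$
The rows of $AZ$ belong to a list of the required size that depends only on $Z$. By Lemma 1 b),
$$\mathbb E\|X-AZ\|_F^2=\mathbb E\|X-UZ\|_F^2+\mathbb E\{2\langle X,VZ\rangle-\|VZ\|_F^2\}+o(mq).\tag{6}$$
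Pass to a subsequence along which the limit superior defining $\Delta$ is a limit.

*Step 2: copies and rounding.* Given $Z$, draw $r$ independent copies of $(X,U,V)$. Stack them into matrices $\mathbf X,\mathbf U,\mathbf V$ with $N$ rows, and let $\mathbf W$ be $\mathbf U$ stacked above $\mathbf V$.

By Lemma 1 a), the part of $\mathbf W\mathbf W^\top$ formed by two different copies has expected squared Frobenius norm $O(m)$. The part formed by one copy has squared Frobenius norm $O(L^2m)$. Let $v_l$ denote the rows of $\mathbf V$. Lemma 1 c) and $L^2/r\le\delta$ give
$$\frac m{N^2}\mathbb E\|\mathbf W\mathbf W^\top\|_F^2=O(1),\qquad\frac m{N^2}\mathbb E\sum_{l,l'}|\langle v_l,v_{l'}\rangle|^3\to0.\tag{7}$$
Lemma 1 a) also gives $\mathbb E\|\mathbf WZ\|_F^2=O(Nq)$.

Choose a $p\times2N$ matrix $O$ such that $OO^\top$ is the projector on the row space of $\mathbf W$. Replace $(\mathbf W,Z)$ by $(\mathbf WO,O^\top Z)$. This changes neither $\mathbf WZ$ nor $\mathbf W\mathbf W^\top$, and it does not increase $\|Z\|_F$.

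Now $\mathbf W$ is a $2N\times2N$ matrix with $\|\mathbf W\|\le L'$. Round it to a $(\delta/L')$-net of this operator norm ball. By the volume bound, the logarithm of the size of the net can be taken to be at most the left side of (5).

Rounding changes $\mathbf WZ$ by $o(\sqrt{mq})$ in Frobenius norm, and $\mathbf W\mathbf W^\top$ by at most $3\delta$ in operator norm. Hence (7) is preserved, and the rows of $\mathbf W$ have norm at most 3. From now on, $\mathbf W,\mathbf U,\mathbf V,Z$ denote the modified matrices.

Lemma 2 supplies a $\sigma$-field $\mathcal G=\sigma(\mathbf W,\mathcal O)$. For each copy $X^{(j)}$, by (5) and the data processing inequality,
$$I(X^{(j)};\mathcal G)\le\log(\text{size of the net})+I(Z;\mathcal O\mid\mathbf W)=o(mq).\tag{8}$$

*Step 3: the limit law.* Draw $(l,a)$ uniformly and independently of everything else. For this entry, let $\mu_n$ be the conditional law, given $\mathcal G$, of
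$$(x,y,w)=\big(\mathbf X_{la},(\mathbf VZ)_{la},(\mathbf UZ)_{la}\big).$$
Let $\mathsf m_n$, $\mathsf v_n$ and $\mathsf c_n$ be the mean of $y$, the variance of $y$ and the covariance of $y$ and $w$ under $\mu_n$.

The expected second moments of $\mu_n$ are bounded. Sets of laws on $\mathbb R^3$ with uniformly bounded second moments are relatively compact in the Wasserstein metric $W_1$. Along a further subsequence, therefore, $(\mu_n,\mathsf m_n,\mathsf v_n,\mathsf c_n)$ converges in distribution to some $(\mu,\mathsf m,\mathsf v,\mathsf c)$, with $W_1$ used for the first component.

The function $2xy-y^2$ is continuous and bounded above for $|x|\le\Lambda$, and $(x-w)^2$ is continuous and non-negative. Each copy has the original joint law with $Z$. The portmanteau theorem and (6) thus give
$$\mathbb E\!\int(x-w)^2d\mu\le\epsilon,\qquad\Delta\le\epsilon+\mathbb E\!\int(2xy-y^2)\,d\mu.\tag{9}$$

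By (4), (8) and the independence of the rows within a copy, $\int x\,d\mu=0$ almost surely. Under (B1), all entries within a copy are independent. Then (8) and Pinsker's inequality show that the $x$-marginal of $\mu$ is $F$ almost surely. In case b), this marginal has at most $J$ atoms, a property preserved by weak limits.

Integrals of continuous functions of linear growth are continuous for $W_1$, so (14) in Lemma 2 passes to the limit. Almost surely, for all rational $\theta$ and hence for all $\theta\in\mathbb R^2$, the characteristic function $\psi$ of $(y,w)$ under $\mu$ satisfies
$$\partial_1\psi(\theta)=(\mathrm i\mathsf m-\theta_1\mathsf v-\theta_2\mathsf c)\,\psi(\theta).$$
Solving this equation gives
$$\psi(\theta)=\psi(0,\theta_2)\exp\big(\mathrm i\mathsf m\theta_1-\mathsf v\theta_1^2/2-\mathsf c\theta_1\theta_2\big).$$
Thus $y\sim\mathcal N(\mathsf m,\mathsf v)$ under $\mu$. If $\mathsf v>0$, the joint characteristic function of $y$ and $w-(\mathsf c/\mathsf v)y$ factorizes. We can then write
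$$y=\mathsf m+\sqrt{\mathsf v}\,g,\qquad w=w'+\beta g,$$
where $\beta$ is constant under $\mu$, and $g$ is standard normal and independent of $w'$.

*Step 4: scalar inequalities.* Fix a realization of $\mu$. Put $c=\int xg\,d\mu$ if $\mathsf v>0$, and $c=0$ otherwise. Since $x$ is centered,
$$\int(2xy-y^2)\,d\mu=2\sqrt{\mathsf v}\,c-\mathsf m^2-\mathsf v\le c^2 .$$
By (9), $\Delta\le\epsilon+\mathbb Ec^2$. It remains to bound $c^2$ when $\mathsf v>0$. Let $\mathsf V=\mathbb E_\mu\operatorname{Var}_\mu(x\mid w')$. Then
$$\int(x-w)^2d\mu=\int(x-w')^2d\mu-2\beta c+\beta^2\ge\mathsf V-c^2.\tag{10}$$

a) If $\epsilon=0$, then $x=w'+\beta g$. Since $x$ is bounded, $\beta=0$. Hence $x$ is independent of $g$, and $c=0$.

b) Given $w'$, the linear regression of $g$ on $x$ takes at most $J$ values, so its mean squared error is at least $\eta_J$. This means that $\mathbb E_\mu(xg\mid w')^2\le(1-\eta_J)\operatorname{Var}_\mu(x\mid w')$, and therefore $c^2\le(1-\eta_J)\mathsf V$. By (10),
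$$c^2\le(\eta_J^{-1}-1)\int(x-w)^2d\mu,$$
and (9) gives $\Delta\le\epsilon/\eta_J$.

c) Since $x\sim F$ under $\mu$, we have $|c|\le\rho$.

d) Let $\ell$ be the distance between the two atoms of $F$, and $f$ the mass of the upper one. Let $u$ be the conditional probability of that atom given $w'$, so that $\mathbb E_\mu u=f$. Then
$$|\mathbb E_\mu(xg\mid w')|\le\ell\,\varphi(\Phi^{-1}(u)),\qquad\operatorname{Var}_\mu(x\mid w')=\ell^2u(1-u).$$
With the concave function $\chi$ of Lemma 4, the Cauchy–Schwarz and Jensen inequalities give
$$c^2\le\mathsf V\,\mathbb E_\mu\chi(u)\le\mathsf V\chi(f)=\rho^2\mathsf V.$$
The argument in b) now applies with $1-\rho^2$ in place of $\eta_J$. □

### A.2 Proof of Theorem 1

Put $S_k=\xi_k^\top X_k$, $S=\sum_kS_k$ and
$$\epsilon_k=\frac{\mathbb E\|S_k-\mathbb E(S_k\mid\mathcal M)\|_F^2}{n_kq\operatorname{tr}\Sigma}\in[0,1].$$
The sub-samples are conditionally independent given $\mathcal M$. This follows by induction on the steps, since each message changes only the conditional law of its sender's data. Consequently,
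$$\mathbb E\|S-\mathbb E(S\mid\mathcal M)\|_F^2=\sum_k\mathbb E\|S_k-\mathbb E(S_k\mid\mathcal M)\|_F^2 .$$
Summing the bound of Lemma 3 over all entries gives
$$\mathbb E\|\{S-\mathbb E(S\mid\mathcal M)\}Q^{-1}\|_F^2\le(1-e+o(1))\,n\operatorname{tr}(Q^{-1})\operatorname{tr}\Sigma .$$
It follows that
$$\sum_k\frac{n_k}n\epsilon_k\le\omega(1-e)+o(1).\tag{11}$$
Here $\omega$ is finite by (A1), and $\omega=1$ under (B1).

Take any sequence $k=k_n\in\mathcal S$, and write $m=n_k$ and $X=X_k$. Consider the polar decomposition $\xi_k/\sqrt{\operatorname{tr}\Sigma}=HU$, where $H\succeq0$ and $UU^\top=I_m$. Then
$$\mathbb E\|H-I_m\|_F^2\le\mathbb E\|H^2-I_m\|_F^2=m(m+1)\frac{\operatorname{tr}(\Sigma^2)}{(\operatorname{tr}\Sigma)^2}=o(m).$$
Since $X$ is independent of $\xi_k$ and $\mathbb EXX^\top=qI_m$, we get
$$\mathbb E\|S_k/\sqrt{\operatorname{tr}\Sigma}-U^\top X\|_F^2=o(mq).$$

For fixed unit vectors $u$ and $v$, the variable $u^\top Xv$ is sub-Gaussian with parameter $\Lambda$. A union bound over nets of the two spheres shows that, for some $C_0\ge\Lambda$, the event $\Omega=\{\|X\|\le C_0\sqrt q\}$ has probability tending to one. Define
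$$Z=\mathbb E(U^\top X\,\mathbb I_\Omega\mid\mathcal M).$$
This matrix satisfies the norm conditions of Proposition 1. Moreover, $\|X\|_F^2\le\Lambda^2mq$, and conditional expectation minimizes mean squared error. Therefore
$$\mathbb E\|X-UZ\|_F^2\le\mathbb E\|U^\top X-Z\|_F^2\le(\epsilon_k+o(1))\,mq .$$

Apply Proposition 1 with $C_n=\{\kappa/\log(2n)\}^{1/2}$, along subsequences on which $\epsilon_k$ converges. The intruder clips the entries of the listed vectors to $[-\Lambda,\Lambda]$, which cannot increase their errors. The intruder then selects the vector with the smallest squared error on the key variables. The keys are independent of the data and of the list. By Hoeffding's maximal inequality, the expected error per covariate exceeds that of the best listed vector by at most
$$C\{\log(2|\mathcal L|)/\kappa\}^{1/2}\to0.$$
Hence $\limsup(1-D_k)\le\Delta$ along these subsequences.

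The sequence $k_n$ was arbitrary. In cases b), c) and d) respectively, we thus have, uniformly over $k\in\mathcal S$,
$$1-D_k\le\frac{\epsilon_k}{\eta_J}+o(1),\qquad1-D_k\le\epsilon_k+\rho^2+o(1),\qquad1-D_k\le\frac{\epsilon_k}{1-\rho^2}+o(1).$$
Multiplying by $n_k/n$, summing over $\mathcal S$ and using (11) proves these three parts.

In case a), the sum $\bar\epsilon$ in (11) tends to zero. The machines with $\epsilon_k>\sqrt{\bar\epsilon}$ hold a vanishing share of the subjects. On the other small machines, $D_k\to1$ uniformly by Proposition 1 a). □

### A.3 Proof of Theorem 2

*Efficiency.* Under (B1), $Q=I_q$. For large $n$, the matrix $\Gamma^h$ has at most $s+1$ non-zero rows and column norms at most $2\Lambda$. It suffices to prove the limit law for every sequence $\Gamma$ with these two properties.

The products $\dot X_{ia}\dot Y_{ib}$ have mean $\Gamma_{ab}$ and bounded sub-exponential norm. By Bernstein's inequality, with probability at least $1-1/(pq)$, all pilot averages on machine $k$ are within $t_k/2$ of their means. On this event, $|(\hat\Gamma_k)_{ab}|\le2|\Gamma_{ab}|$ for all entries. No reset then occurs, and each column has squared error at most $(s+1)(3t_k/2)^2$. Off this event, the column errors are bounded. Hence
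$$\max_{k,b}\mathbb E\|(\hat\Gamma_k-\Gamma)\mathbf e_b\|^2\to0.\tag{12}$$

With sums over the non-pilot subjects,
$$\sum_kN_k(\hat\Gamma_k^d-\Gamma)=\sum_i\tilde X_i\dot\varepsilon_i^\top+\sum_k\sum_{i\text{ on }k}(\tilde X_i\dot X_i^\top-\omega_iI_q)(\Gamma-\hat\Gamma_k)+\sqrt p\sum_{k\notin\mathcal S}\Xi_k .$$
Given the pilot samples, the second term is a sum of independent centered matrices. Its entries have variance $o(n)$ by (12). The entries of the third term have variance $o(n)$ by (B2).

Entry $(a,b)$ of the first term has variance $\Sigma_{bb}\sum_kN_k$, and it is asymptotically normal by Lyapunov's theorem. Finally,
$$\sum_kN_k/n\to1-\tau+\tau\{\alpha+(1-\alpha)\rho^2\}=e^*+\alpha\tau(1-\rho^2).$$
This proves the efficiency claim.

*Disclosure.* We have $D=(nq)^{-1}\sum_i\mathbb E\|\mathbb E(\dot X_i\mid\mathcal M,\mathcal K,\dot X_{i,\mathcal K})\|^2$, and extra information can only increase this quantity. The messages of the other machines are independent of the data on machine $k$.

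Reveal the pilot sample to the intruder. Let $\mathcal R$ consist of the key variables and the non-zero rows of $\Gamma$ and $\hat\Gamma_k$, and reveal these covariates for all subjects. Since $|\mathcal R|\le\kappa+2s+1=o(q)$ and $n_{0,k}=o(n_k)$, the revealed entries contribute $o(1)$ to $D$. The matrix $E$ of non-pilot residuals depends on the non-pilot covariates only through $\mathcal R$.

On a large machine, reveal $E$ as well. For $a\notin\mathcal R$, the column $x^a$ of covariates is seen only through $E^\top x^a$ plus independent $\mathcal N_p(0,pI_p)$ noise. Since $\mathbb E\|E\|_F^2\le Cn_kp$, the Gaussian channel bound shows that the mutual information is at most
$$\mathbb E\,\tfrac12\log\det(I_p+E^\top E/p)\le\tfrac p2\log(1+Cn_k/p)=o(n_k).$$
By (4), $D_k\to0$ uniformly over the large machines.

On a small machine, reveal the data of the unmasked subjects. They contribute at most $\alpha\tau+o(1)$ to $D$. From now on, restrict all matrices to the masked subjects, and let $G$ be the matrix of their normal scores. Reveal its columns $G_{\mathcal R}$. Let $P$ be the projector on the span of the columns of $G_{\mathcal R}$ and $X_{\mathcal R}$, which has rank at most $2|\mathcal R|$.

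Given the revealed data, $(G_{\mathcal R^c},\xi)$ has i.i.d. centered Gaussian rows. Its law is therefore invariant under left multiplication by any orthogonal matrix $O$ with $OP=P$. This operation maps $(G,E)$ to $(OG,OE)$, so it leaves $G^\top E$ and $E^\top E$ unchanged. The message and the residual covariance matrix depend on the unrevealed data only through these two products.

Average over Haar-distributed $O$. For $a\notin\mathcal R$, the column $g^a$ of $G$ then has the same joint law with the intruder's information $\mathcal I$ as
$$g''=Pg^a+\|(I-P)g^a\|\,\frac{(I-P)g'}{\|(I-P)g'\|},$$
where $g'$ is an independent standard normal vector. Both $g'$ and $g''$ are standard normal. A chi variable has variance at most one, so
$$\mathbb E\|g''-g'\|^2\le4(\kappa+2s+1)+2=o(n_k).$$
Apply $T=F^{-1}\circ\Phi$ coordinatewise. Since $\mathbb E\{T(g')\mid\mathcal I\}=0$,
$$\mathbb E\|\mathbb E(x^a\mid\mathcal I)\|^2\le\mathbb E\|T(g'')-T(g')\|^2=o(n_k).$$
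The last step follows by approximating $T$ by Lipschitz functions in $L_2$ of the normal law, and it is uniform in $k$ and $a$. Summing the contributions gives $\limsup D\le\alpha\tau$. □

## B Technical lemmas and their proofs

Let $U$ and $Z$ be as in Proposition 1. For $B\ge1$, let $\mathcal A(B)$ be the class of $m\times p$ matrices $A=A(U,Z)$ such that $\|A\|\le B$ and all rows of $A$ belong to a list of at most $(2m)^B$ vectors that depends only on $Z$.

**Lemma 1.** *For each $\delta\in(0,1)$, there is a number $C(\delta)$, depending only on $\delta$ and $C_0$, and a matrix $A\in\mathcal A(C(\delta))$ such that $V=U-A$ has the following properties, with $C$ depending only on $C_0$.*

*a) The rows of $V$ have norm at most 2, and $\|\mathbb E(V^\top V\mid Z)\|\le9$.*

*b) $|\mathbb E\langle AZ,VZ\rangle|\le C\delta mq$.*

*c) If $V'$ is a conditionally independent copy of $V$ given $Z$, then $\mathbb E\sum_{i,i'}|(VV'^\top)_{ii'}|^3\le C\delta m$.*

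*Proof.* Write $\langle A,A'\rangle_*=\mathbb E\langle A,A'\rangle/m$, with norm $\|\cdot\|_*$. Let $B_1=1$. Choose $B_{j+1}\ge B_j$, depending only on $B_j$, $\delta$ and $C_0$, large enough for the two perturbations used below.

The numbers $\beta_j=\inf_{A\in\mathcal A(B_j)}\|U-A\|_*^2$ are non-increasing and lie in $[0,1]$. Hence $\beta_j-\beta_{j+1}\le\delta^2$ for some $j\le\lceil\delta^{-2}\rceil$. Choose $A\in\mathcal A(B_j)$ with $\|U-A\|_*^2\le\beta_j+\delta^2$, and put $C(\delta)=B_{\lceil\delta^{-2}\rceil}$.

We modify $A$ twice. First, project each row on the unit ball. Second, multiply $A$ on the right by the projector on the eigenvectors of $\mathbb E(A^\top A\mid Z)$ with eigenvalue at most 4. Both operations keep $A$ in $\mathcal A(B_j)$.

Neither operation increases $\|U-A\|_*$. For the first, this holds because the rows of $U$ lie in the unit ball. For the second, any removed unit eigenvector $\nu$ satisfies
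$$\mathbb E(\|(U-A)\nu\|^2\mid Z)\ge(2-1)^2\ge\mathbb E(\|U\nu\|^2\mid Z).$$
Part a) now follows from the triangle inequality.

Whenever $A+R\in\mathcal A(B_{j+1})$, we have $\|V-R\|_*^2\ge\|V\|_*^2-2\delta^2$, that is,
$$2\langle V,R\rangle_*-\|R\|_*^2\le2\delta^2.\tag{13}$$
By averaging, (13) also holds when $R$ depends on additional independent randomness and the membership holds for each value of that randomness.

For b), use (13) with $R=\pm\delta AZZ^\top/q$. The rows of $A+R$ lie in a list of the same size as for $A$. Moreover, $\|A+R\|\le(1+C_0^2)B_j$ and $\|R\|_*\le\delta C_0^2$.

For c), let $\phi$ round toward zero to a multiple of $\delta$. Put $L=1+B_j$, so that $\|V\|\le L$, and $r=\lceil L^2\rceil$. From $Z$ and independent randomness, generate conditionally independent copies $V_1,\dots,V_r$ of $V$. Define, with $\phi$ applied entrywise,
$$H_t=\phi(VV_t^\top),\qquad R_0=\frac1r\sum_{t=1}^rH_tV_t,\qquad\gamma=\|H_1\|_*^2 .$$

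The rows and columns of $VV_t^\top$ have norm at most $2L$. Each row and column of $H_t$ therefore has at most $4L^2/\delta^2$ non-zero entries, each a multiple of $\delta$ in $[-4,4]$. Hence $\|H_t\|\le16L^2/\delta^2$, and a row of $H_t$ has at most $(1+8m/\delta)^{4L^2/\delta^2}$ possible values. For a suitable $B_{j+1}$, it follows that $A+R_0/10\in\mathcal A(B_{j+1})$ for each value of the additional randomness.

Since $u\phi(u)\ge\phi(u)^2$, we have $\langle V,R_0\rangle_*\ge\gamma$. For a row $h$ of $H_1$ and a unit vector $\nu$, the Cauchy–Schwarz inequality and a) give
$$\mathbb E(h^\top V_1\nu\mid U,Z)^2\le9\,\mathbb E(\|h\|^2\mid U,Z).$$
Thus $\|\mathbb E(H_1V_1\mid U,Z)\|_*^2\le9\gamma$. The terms of $R_0$ are i.i.d. given $(U,Z)$, so
$$\|R_0\|_*^2\le9\gamma+L^2\gamma/r\le10\gamma.$$
Inequality (13) with $R=R_0/10$ now gives $\gamma\le20\delta^2$.

Finally, $|u|^3\le\delta u^2+16\phi(u)^2$ for $|u|\le4$, and $\mathbb E\|VV'^\top\|_F^2\le36m$ by a). This proves c). □

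The next lemma is the conditional central limit theorem, in the form of an approximate Stein equation.

**Lemma 2.** *Let $\mathbf W$ be a random matrix with finitely many values, formed by stacking $\mathbf U$ above $\mathbf V$. Suppose that their rows $u_l,v_l$, $l\le N$, have norm at most 3, and that* (7) *holds. Let $Z$ be a random matrix with $q$ columns and $\|Z\|_F\le C_0\sqrt{mq}$, arbitrarily dependent on $\mathbf W$. Put $y_{la}=(\mathbf VZ)_{la}$ and $w_{la}=(\mathbf UZ)_{la}$.*

*There is an observation $\mathcal O$, generated from $Z$ and independent noise, such that $I(Z;\mathcal O\mid\mathbf W)=o(mq)$ and the following holds with $\mathcal G=\sigma(\mathbf W,\mathcal O)$. For every $\theta\in\mathbb R^2$ and $\zeta_{la}=\theta_1y_{la}+\theta_2w_{la}$,*
$$\frac1{Nq}\sum_{l,a}\mathbb E\Big|\mathbb E\Big[\big\{y_{la}-\mathbb E(y_{la}\mid\mathcal G)-\mathrm i\operatorname{Cov}(y_{la},\zeta_{la}\mid\mathcal G)\big\}\exp(\mathrm i\zeta_{la})\,\Big|\,\mathcal G\Big]\Big|\to0.\tag{14}$$

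*Proof.* Fix an integer $t\ge1$, and put $T=t^4$ and $\lambda^2=t^5$. Let $G_1,\dots,G_{2T}$ be independent standard normal matrices, and define
$$\mathcal G_j=\sigma(\mathbf W,Z+\lambda G_1,\dots,Z+\lambda G_j).$$
Write $\mathbb E_j$ and $\operatorname{Cov}_j$ for conditioning on $\mathcal G_j$. For $j\le2T$, the conditional mutual information between $Z$ and the first $j$ observations is at most
$$j\,\mathbb E\|Z\|_F^2/(2\lambda^2)\le C_0^2mq/t.$$

*Choice of $j$.* Let $\bar G$ be the average of $G_1,\dots,G_T$. Put $y^\circ=-\lambda(\mathbf V\bar G)_{la}$ and $w^\circ=-\lambda(\mathbf U\bar G)_{la}$. The differences $y_{la}-y^\circ$ and $w_{la}-w^\circ$ are $\mathcal G_T$-measurable. Given $\mathbf W$, the variables $y^\circ$ and $w^\circ$ are centered normal with variance at most $9t$.

Consider the four martingales obtained by applying $\mathbb E_j$ to $y^\circ$, $w^\circ$, $(y^\circ)^2$ and $y^\circ w^\circ$. Their expected squared increments sum to at most $Ct^2$. Hence there is a non-random $j\in[T,2T)$ at which these expected squared increments, averaged over $(l,a)$, are at most $Ct^{-2}$.

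By the Cauchy–Schwarz inequality, passing from $\mathcal G_j$ to $\mathcal G_{j+1}$ changes the conditional mean of $y_{la}$, its conditional variance and its conditional covariance with $w_{la}$ by at most $Ct^{-1/2}$ in average $L_1$ norm. Let $\mathcal O$ consist of the first $j$ observations, so that $\mathcal G=\mathcal G_j$.

*An exact identity.* Put $b_l=\theta_1v_l+\theta_2u_l$ and $\gamma_{la}=b_l^\top G_{j+1}\mathbf e_a$. Define $\mathcal E_{la}$ and $H_{la}$ by
$$\mathcal E_{la}=\exp\big(\mathrm i\lambda\gamma_{la}+\lambda^2\|b_l\|^2/2\big)=1+\mathrm i\lambda\gamma_{la}+H_{la}.$$
Then $\mathbb E(\mathcal E_{la}\mid Z,\mathcal G_j)=1$, and $\exp(\mathrm i\zeta_{la})\mathcal E_{la}$ is $\mathcal G_{j+1}$-measurable. Let $c_{la}$ be $\mathcal G_j$-measurable with $|c_{la}|\le1$, and put $d_{la}=c_{la}\exp(\mathrm i\zeta_{la})$. It follows that
$$\mathbb E(d_{la}y_{la})=\mathbb E(d_{la}\mathcal E_{la}y_{la})=\mathbb E(d_{la}\mathcal E_{la}\,\mathbb E_{j+1}y_{la}).$$

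By Bayes' formula, the derivative of $\mathbb E_{j+1}y_{la}$ with respect to the last observation, in the direction $b_l\mathbf e_a^\top$, is $\lambda^{-2}\operatorname{Cov}_{j+1}(y_{la},\zeta_{la})$. Differentiation is justified because $Z$ is bounded. Gaussian integration by parts in $G_{j+1}$ gives
$$\lambda\,\mathbb E(d_{la}\gamma_{la}\,\mathbb E_{j+1}y_{la})=\mathbb E\{d_{la}\operatorname{Cov}_{j+1}(y_{la},\zeta_{la})\}.$$
Therefore
$$\sum_{l,a}\mathbb E\big[d_{la}\{y_{la}-\mathbb E_{j+1}y_{la}-\mathrm i\operatorname{Cov}_{j+1}(y_{la},\zeta_{la})\}\big]=\sum_a\mathbb E\Big[(\mathbb E_{j+1}Z\mathbf e_a)^\top\sum_ld_{la}H_{la}v_l\Big].\tag{15}$$

*The remainder.* A direct Gaussian calculation gives
$$\mathbb E(H_{la}\overline{H_{l'a}}\mid Z,\mathcal G_j)=\exp(\lambda^2\langle b_l,b_{l'}\rangle)-1-\lambda^2\langle b_l,b_{l'}\rangle\le C_{t,\theta}\langle b_l,b_{l'}\rangle^2 ,$$
and this quantity is non-negative. By the Cauchy–Schwarz inequality, the modulus of (15), divided by $Nq$, is at most
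$$C_0\Big\{C_{t,\theta}\,\frac m{N^2}\,\mathbb E\sum_{l,l'}|\langle v_l,v_{l'}\rangle|\,\langle b_l,b_{l'}\rangle^2\Big\}^{1/2}.$$
The inner products $\langle b_l,b_{l'}\rangle$ are bounded. Hölder's inequality with exponents 3 and $3/2$, together with (7), shows that this bound tends to zero for fixed $t$, uniformly over $\|\theta\|\le t$.

On the left of (15), replace $j+1$ by $j$. After division by $Nq$, this costs at most $C(1+\|\theta\|)t^{-1/2}$. Choose $c_{la}$ as the conjugate phase of the conditional expectation in (14). Letting $t=t_n\to\infty$ slowly enough proves both claims. □

The following lemma is a consequence of the classical local asymptotic theory of Hájek and Le Cam.

**Lemma 3.** *Let $S=\sum_k\xi_k^\top X_k$ and $T_{ab}=(SQ^{-1})_{ba}/(\sqrt n\,\sigma_{ab})$. Under* (A1)*, a protocol with efficiency $e$ satisfies*
$$\limsup\max_{a,b}\mathbb E\{T_{ab}-\mathbb E(T_{ab}\mid\mathcal M)\}^2\le1-e.$$

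*Proof.* Take any sequence of entries, and write $T_n=T_{ab}$ and $W_n=\sqrt n(\tilde\Gamma_{ab}-\Gamma_{ab})/\sigma_{ab}$. The log-likelihood ratio of $\Gamma^h$ to $\Gamma$ is
$$hT_n-\frac{h^2}{2n(Q^{-1})_{aa}}\sum_i(\mathbf e_a^\top Q^{-1}\dot X_i)^2=hT_n-\frac{h^2}2+o_p(1).$$
Moreover, $\mathbb ET_n^2=1$ and $T_n\xrightarrow{d}\mathcal N(0,1)$. Every subsequence has a further subsequence on which $(W_n,T_n)\xrightarrow{d}(W,T)$, where $W\sim\mathcal N(0,1/e)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $W_n$ under $\Gamma^h$ is the law of $W$ weighted by $\exp(hT-h^2/2)$. By Definition 1, this law is $\mathcal N(h,1/e)$. Hence $\mathbb E\{W\exp(hT-h^2/2)\}=h$, and differentiating at zero gives $\mathbb E(WT)=1$.

Since $W_n$ is a function of $\mathcal M$, every bounded continuous $f$ satisfies
$$\{\mathbb Ef(W)T\}^2\le\mathbb Ef(W)^2\,\liminf\mathbb E\{\mathbb E(T_n\mid\mathcal M)^2\}.$$
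Letting $f$ run through truncations of the identity shows that the limit inferior is at least $e$. □

**Lemma 4.** *The function $\chi(u)=\varphi(\Phi^{-1}(u))^2/\{u(1-u)\}$, with $\chi(0)=\chi(1)=0$, is concave on $[0,1]$.*

*Proof.* The function is continuous at the endpoints. Let $z=\Phi^{-1}(u)$ and $g\sim\mathcal N(0,1)$, and put
$$m_-=\mathbb E(z-g\mid g<z)=z+\frac{\varphi(z)}u,\qquad m_+=\mathbb E(g-z\mid g>z)=\frac{\varphi(z)}{1-u}-z .$$
Differentiating $\chi=\varphi(z)^2/u+\varphi(z)^2/(1-u)$ twice in $u$ gives
$$\chi''=\frac{2(m_-^2-1)}u+\frac{2(m_+^2-1)}{1-u}.$$
The conditional second moments of $z-g$ on the two events are $1+zm_-$ and $1-zm_+$. They bound $m_-^2$ and $m_+^2$, so
$$\chi''\le-\frac{2z\,h(z)}{u^2(1-u)^2},\qquad h=\varphi\,(2\Phi-1)-z\,\Phi(1-\Phi).$$
The function $h$ is odd, so it suffices to show that $h\ge0$ on $(0,\infty)$. We have
$$h'=2\varphi^2-\Phi(1-\Phi),\qquad h''=\varphi\,(2\Phi-1-4z\varphi).$$
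The ratio $(2\Phi-1)/(z\varphi)=2\int_0^1\exp\{z^2(1-v^2)/2\}\,dv$ increases from 2 to infinity. Thus $h''$ is first negative and then positive. Since $h'(0)=1/\pi-1/4>0$ and $h'(\infty)=0$, the derivative $h'$ is first positive and then negative. As $h(0)=h(\infty)=0$, we conclude that $h\ge0$. □

## References

Battey, H., J. Fan, H. Liu, J. Lu, and Z. Zhu (2018). Distributed testing and estimation under sparse high dimensional models. *The Annals of Statistics 46*, 1352–1382.

Brown, G., M. Bun, V. Feldman, A. Smith, and K. Talwar (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? In *Symposium on Theory of Computing*.

Cai, T., M. Liu, and Y. Xia (2022). Individual data protected integrative regression analysis of high-dimensional heterogeneous data. *Journal of the American Statistical Association 117*, 2105–2119.

Cairney-Leeming, M., S. Bombari, and M. Mondelli (2026). A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.

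Chen, M., Z. Ren, H. Zhao, and H. Zhou (2016). Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. *Journal of the American Statistical Association 111*, 394–406.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing 36*, 287–314.

Diaconis, P. and D. Freedman (1984). Asymptotics of graphical projection pursuit. *The Annals of Statistics 12*, 793–815.

Dinur, I. and K. Nissim (2003). Revealing information while preserving privacy. In *Principles of Database Systems*, 202–210.

Dwork, C., A. Smith, T. Steinke, J. Ullman, and S. Vadhan (2015). Robust traceability from trace amounts. In *Foundations of Computer Science*.

El Alaoui, A. and A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory 68*. arXiv:2109.00709.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields 176*, 737–755.

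Feldman, V., G. Kornowski, and X. Lyu (2025). Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.

Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica 19*, 175–220.

Genomic privacy risks in GWAS summary statistics. *eLife*, reviewed preprint 108844.

Homer, N., et al. (2008). Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics 4*, e1000167.

Kasiviswanathan, S. P., M. Rudelson, and A. Smith (2013). The power of linear reconstruction attacks. In *Symposium on Discrete Algorithms*. arXiv:1210.2381.

Lee, J. D., Q. Liu, Y. Sun, and J. E. Taylor (2017). Communication-efficient sparse regression. *The Journal of Machine Learning Research 18*, 115–144.

Max, J. (1960). Quantizing for minimum distortion. *IRE Transactions on Information Theory 6*, 7–12.

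Nezakati, E. and E. Pircalabelu (2023). Estimation and inference in sparse multivariate regression and conditional Gaussian graphical models under an unbalanced distributed setting. LIDAM Discussion Paper ISBA 2023/21.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Mathematics Doklady 19*, 1578–1582.

Ting, D., S. E. Fienberg, and M. Trottini (2008). Random orthogonal matrix masking methodology for microdata release. *International Journal of Information and Computer Security 2*, 86–105.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wolfson, M., et al. (2010). DataSHIELD: resolving a conflict in contemporary bioscience. *International Journal of Epidemiology 39*, 1372–1382.

Yin, J. and H. Li (2013). Adjusting for high-dimensional covariates in sparse precision matrix estimation by $\ell_1$-penalization. *Journal of Multivariate Analysis 116*, 365–381.
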